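\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Optimal Split of the Bit Budget\\ in Hybrid Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing (CS) needs order $s\log(n/s)$ linear measurements to recover every $s$-sparse signal in $\R^n$ under signal-level noise. Hybrid CS adds one-bit measurements in order to save bits, and Tai, Hsieh, and Lu asked how a bit budget should be split between the two kinds. We answer this question up to constant factors, over all matrices and decoders, for uniform $\ell_1$ recovery at a small noise level $\eps$. Write $L=\log(n/s)$ and $E=\log(1/\eps)$. Given $m_o$ binary measurements, the optimal number of linear measurements is of order $s+sL/\log(2+m_o/(sL))$, and a linear program attains it. Hence the optimal hybrid budget is of order $sE+sLE/\log E$ bits, whereas every scheme with a single bit depth needs order $sLE$. We also show that every allocation of bit depths needs order $sE+sL\sqrt E$ bits. A scheme with only two depths attains this bound up to a factor polynomial in $s$. For fixed sparsity, it is therefore optimal to give the cheap measurements about $\sqrt E$ bits, and one bit is too few. The lower bounds rest on the plank lemmas of Bang and Ball.
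\end{abstract}

\section{Introduction}
A signal $x\in\R^n$ is $s$-sparse if it has at most $s$ nonzero entries. Compressed sensing (CS) \cite{crt,donoho} recovers such a signal from order $s\log(n/s)$ linear measurements $\ip{a_i,x}$. This number cannot be reduced if the recovery has to tolerate noise \cite{dipw,fr}, and each measurement must be stored with high precision.

One-bit CS \cite{bb} keeps only the signs of the measurements. Signs are cheap, but $m$ of them leave a worst-case error of order at least $s/m$ \cite{jlbb,abk}.

The hybrid CS of Tai, Hsieh, and Lu \cite{thl} takes both kinds of measurements of a contaminated signal $\tilde x=x+u$:
\begin{equation}\label{eq:model}
y_r=A_r\tilde x\in\R^{m_r},\qquad y_o=\sign(A_o\tilde x)\in\{\pm1\}^{m_o}.
\end{equation}
They proposed greedy decoders, observed gains at a fixed bit budget in simulations, and left the optimal split of the budget open. Three questions lie behind this problem. Can signs replace any linear measurements when the required accuracy is far beyond the reach of signs alone? If so, at what rate? And is one bit the right depth for the cheap measurements?

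We answer these questions for the following form of the usual uniform $\ell_1/\ell_1$ guarantee. Fix a constant $\Gamma\ge10$.

\begin{definition}[Stable scheme]\label{def:stable}
A pair $(x,u)$ is \emph{admissible} if $x$ is $s$-sparse, $1\le\|x\|_2\le2$, and $\|u\|_1\le\eps$. A scheme consists of nonadaptive measurements of $\tilde x=x+u$ and a decoder, both of which may depend on $(n,s,\eps)$. It is \emph{stable} if its output satisfies $\|\hat x-x\|_1\le\Gamma\eps$ for every admissible pair.
\end{definition}

A measurement of \emph{depth} $b\ge1$ partitions $\R$ into at most $2^b$ intervals and reports the one containing $\ip{a,\tilde x}$. The vector $a$ and the intervals are arbitrary. The \emph{bit budget} of a scheme is the sum of its depths. Throughout, $3\le s\le n/3$ and
\[
L=\log(n/s),\qquad E=\log(1/\eps).
\]

\subsection{Related Works}
For traditional CS, $\Theta(sL)$ linear measurements are necessary and sufficient for the $\ell_1/\ell_1$ guarantee \cite{dipw,bgiks,fr}. When $\eps\le1/n$, rounding them gives a budget of $O(sLE)$ bits, while the metric entropy of the signal class is $\Theta(sE)$. We know of no earlier improvement of either bound for interval quantizers with free matrices and free depths; see \cite{survey} for a survey. Laska and Baraniuk \cite{lb} and Slawski and Li \cite{sl} study the best \emph{common} depth for random matrices. Adaptive thresholds \cite{bfnpw}, noise shaping followed by encoding \cite{swy}, and quantizers with disconnected cells \cite{universal} use stronger encoders and lie outside our model.

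For one-bit CS, lower bounds for sparse signals appear in \cite{jlbb,abk}. Recent work gives near-optimal lower bounds for approximately sparse signals \cite{cmy} and instance-optimal decoding \cite{cm}. Sparse rows that miss the large entries of a signal are used in \cite{abk,nakos}, and our schemes use this idea too. These results do not cover exact linear measurements taken in addition to the signs.

For hybrid CS, convex programs that combine linear and sign constraints were introduced to handle saturation \cite{democracy,huang}. Our first decoder is of this type; the measurements and the guarantee are new. The allocation of analog and one-bit measurements in a Gaussian estimation model without sparsity is studied in \cite{br}.

\subsection{Contributions}
The results below hold for small $\eps$. Precise conditions are given in Theorems \ref{thm:trade} and \ref{thm:bits}.
\begin{itemize}
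\item \textbf{The trade-off between linear and binary measurements}: With $m_o$ signs, the least number of linear measurements in a stable scheme is of order
\[
s+\frac{sL}{\log\bigl(2+m_o/(sL)\bigr)}.
\]
The lower bound allows arbitrary thresholds. The upper bound uses the zero thresholds of \eqref{eq:model} and a linear program.
\item \textbf{The optimal split}: The least budget of a hybrid scheme is of order $sE+sLE/\log E$. The least budget at any common depth is of order $sLE$. Thus mixing depths saves an unbounded factor.
\item \textbf{Arbitrary allocations of depths}: Every stable scheme needs order $sE+sL\sqrt E$ bits. Two depths attain this bound up to a factor polynomial in $s$. This determines the order of the optimal budget for every fixed $s\ge3$.
\end{itemize}

\subsection{Organizations}
Sec.~\ref{sec:pre} collects the tools. Sec.~\ref{sec:tess} gives two theorems on hyperplane tessellations, from which the lower bounds follow. Sec.~\ref{sec:alg} presents the two schemes, Sec.~\ref{sec:opt} states the optimality results, and Sec.~\ref{sec:con} concludes. The proofs are in the appendices.

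\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Logarithms are natural unless marked, and $\sign(0)=1$. For a matrix $A$, we write $A^*$ for its transpose, $A^\dagger$ for its pseudo inverse, $\|A\|$ for its spectral norm, and $A_T$ for the columns indexed by $T$. We identify $\R^T$ with the vectors supported on $T$, and $\dist$ denotes Euclidean distance. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\Gamma$. We put $q_0=10^4$.

A \emph{comparator} is a map $z\mapsto\sign(\ip{a,z}-\tau)$. A measurement of depth $b$ is determined by fewer than $2^b$ comparators.

\subsection{Basic Properties of Random Matrices}
The next three lemmas follow from standard arguments, given in Appendix~\ref{app:lem}. The first is the expander construction of \cite{bgiks}. For coordinate subspaces, the second is a parity-check form of numerical erasure robustness \cite{fm}.

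\begin{lemma}[Lossless expanders]\label{lem:exp}
Let $q\ge q_0$ be an integer, $d=48\lceil L/\log q\rceil$, and $M=sdq$. There is $B\in\{0,1\}^{M\times n}$, made of $d$ blocks $B_1,\dots,B_d$ that each have $sq$ rows and a single $1$ per column, such that:
\begin{enumerate}
\item[(a)] $\|Bv\|_1\ge\frac56d\|v\|_1$ for every $2s$-sparse $v$;
\item[(b)] if $x$ is $s$-sparse and $\|x+u+h\|_1\le\|x+u\|_1$, then $\|h\|_1\le\frac{10}3\|u\|_1+\frac4d\|Bh\|_1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Unions of subspaces]\label{lem:W}
Consider $P$ subspaces of $\R^M$, each of dimension at most $K\le M/2$, and let $\kappa=600(M/K)P^{1/K}$. There is $W\in\R^{2K\times M}$ with $\|W\|\le\kappa$ such that, for each of these subspaces $\mathcal V$ and every $y\in\R^M$,
\[
\|y\|_2\le\|Wy\|_2+2\kappa\dist(y,\mathcal V).
\]
\end{lemma}

\begin{lemma}[Reference matrix]\label{lem:G}
With $q,d,M$ as in Lemma~\ref{lem:exp}, there is $G\in\R^{M\times n}$ such that:
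\begin{enumerate}
\item[(a)] $\|Gv\|_2\le3\sqrt M\|v\|_1$ for every $v$;
\item[(b)] if $x$ is $s$-sparse, $\|x\|_2=1$, and $\|u\|_1\le q^{-3}$, then $\|G(x+u)\|_2\le6\sqrt M$, and at most $sd$ entries of $G(x+u)$ have magnitude at most $q^{-2}$.
\end{enumerate}
\end{lemma}

\subsection{Packings, Planks, and Volumes}
We use the following published results.

\begin{lemma}[Packing of supports {\cite[Ch.~10]{fr}}]\label{lem:pack}
For $1\le k<n$ there are at least $(n/4k)^{k/2}$ subsets of $\{1,\dots,n\}$ of size $k$, any two of which share fewer than $k/2$ elements.
\end{lemma}

\begin{lemma}[Bang's lemma \cite{bang}, {\cite[Lemma 3]{ball}}]\label{lem:bang}
Let $Z$ be a positive semidefinite matrix and $\mu$ a vector. There is a vector $\xi$, with $\xi_i=\pm2/\sqrt{Z_{ii}}$ if $Z_{ii}>0$ and $\xi_i=0$ otherwise, such that $|(Z\xi)_i-\mu_i|\ge2\sqrt{Z_{ii}}$ for all $i$.
\end{lemma}

\begin{lemma}[Ball's scaling {\cite[Lemma 4]{ball}}]\label{lem:ball}
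The rows of any matrix can be multiplied by positive numbers so that the resulting matrix $F$ has the following property. The $i$th diagonal entry of $(FF^*)^{1/2}$ is $1$ if row $i$ is nonzero, and $0$ otherwise.
\end{lemma}

In \cite{ball}, Lemma~\ref{lem:bang} is stated for unit diagonal, and our form follows by deleting zero rows and normalizing. Lemma~\ref{lem:ball} is stated there for square matrices without zero rows. This is no restriction, since only the Gram matrix of the nonzero rows matters.

\begin{lemma}[Vaaler's theorem \cite{vaaler}]\label{lem:vaaler}
Every $p$-dimensional linear subspace of $\R^N$ meets $[-1,1]^N$ in a set of $p$-dimensional volume at least $2^p$.
\end{lemma}

\section{Hyperplane Tessellations for Sparse Signals}\label{sec:tess}
Comparators cut $\R^n$ into cells. A hybrid scheme fails if one cell contains two noisy sparse signals that are far apart and have the same linear measurements.

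\begin{definition}[Collision]
Fix a matrix $A$ with $n$ columns, a list of comparators, an integer $k\ge1$, and $0<\gamma<1$. A \emph{$(k,\gamma)$-collision of height $\rho$} consists of vectors $x,x'$ supported on a common set of at most $2k$ indexes, and vectors $u,u'$, such that
\[
\|x-x'\|_1\ge k,\qquad \|u\|_1,\|u'\|_1\le\gamma k,\qquad\|x\|_\infty,\|x'\|_\infty\le\rho,
\]
and such that $x+u$ and $x'+u'$ have the same image under $A$ and the same comparator outputs.
\end{definition}

Without comparators, a volume argument \cite{dipw} finds a sparse $h$ and a small $t$ with $A(h-t)=0$. With comparators, we must also place a translate of the segment $[0,h-t]$ inside one cell. The translation depends on $h$, while $h$ has to be chosen to suit the cell. Lemmas~\ref{lem:bang} and \ref{lem:ball} break this circle: they provide margins that depend only on the normals of the hyperplanes and can be attained for every choice of offsets.

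\begin{theorem}[Collisions of small height]\label{thm:plank}
Let $A$ have at most $r$ rows, and let at most $m$ comparators be given, where $r\ge k$ and $m\ge2r$. If
\begin{equation}\label{eq:plank}
6r\log\frac{9m}{\gamma k}<k\log\frac n{4k},
\end{equation}
then there is a $(k,\gamma)$-collision of height $6m$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:plank}.\end{proof}

Theorem~\ref{thm:plank} loses a factor $\log\log(n/k)$ when $m$ is close to $k\log(n/k)$. The next theorem removes this loss at the cost of a larger height.

\begin{theorem}[Collisions by separation of scales]\label{thm:scale}
There is an absolute constant $C_0$ with the following property. Let $A$ have at most $r$ rows, let at most $m\ge0$ comparators be given, and let $N\ge16$ be an integer. If
\begin{equation}\label{eq:scale}
C_0\Bigl(1+r+\frac mN\Bigr)\log\frac N\gamma\le k\log\frac n{4k},
\end{equation}
then there is a $(k,\gamma)$-collision of height $3\bigl(48(m+1)n/\gamma\bigr)^{2N}$.
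\end{theorem}
\begin{proof}See Appendix~\ref{app:scale}.\end{proof}

\section{Proposed Algorithms for Hybrid CS}\label{sec:alg}
In \cite{thl}, the binary measurements detect the support. In our schemes, the cheap measurements observe the noise instead. A row that vanishes on the support of $x$ sees only $u$, so a few bits determine its value to an accuracy well below $\eps$. The precise measurements then only need to fill in the remaining rows. This is an erasure problem, and it is allowed to be ill conditioned.

\subsection{Basis Pursuit with Binary Inequalities}
Fix an integer $q\ge q_0$, and take $B$ and $G$ from Lemmas~\ref{lem:exp} and \ref{lem:G}. Take $W$ from Lemma~\ref{lem:W} for all coordinate subspaces of $\R^M$ of dimension $K=3sd$. Then $\kappa\le600(q/3)(eq/3)\le q^3$.

The linear measurements use $A_r=WB$. The binary measurements are
\begin{equation}\label{eq:signs}
\sign\bigl((B\tilde x)_v-j\Delta(G\tilde x)_v\bigr),\qquad 1\le v\le M,\quad j\in\mathbb Z,\quad|j|\le q^7,
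\end{equation}
where $\Delta=\eps/(sq^5)$. They have the form \eqref{eq:model}.

\begin{algorithm}[h]
\textbf{Input:} $A_r$, $A_o$, $y_r$, $y_o$\\
\textbf{Return:} a minimizer $\hat x$ of $\|z\|_1$ subject to $\|A_rz-y_r\|_\infty\le\eps/(sq)$ and $(y_o)_i(A_oz)_i\ge0$ for all $i$
\caption{Basis Pursuit with Binary Inequalities}
\end{algorithm}

\begin{theorem}[Stable recovery with Algorithm 1]\label{thm:alg1}
Let $\eps\le q^{-7}$. The scheme above has
\[
m_r=288s\lceil L/\log q\rceil,\qquad m_o\le sLq^9.
\]
It is stable, even if each entry of $y_r$ has an error of at most $\eps/(sq)$. In particular, depth $O(\log(n/\eps))$ suffices for the linear measurements.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg1}.\end{proof}

\subsection{Consistent Decoding with Two Depths}
To benefit from cheap measurements of several bits, we need the rows that meet the support to have few degrees of freedom in total. We arrange this in two steps. If two rows agree on the support, their difference sees only noise, so measuring differences along a graph ties most rows together. The few remaining rows are recovered from real parity checks that all columns satisfy.

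The checks are a real version of expander codes \cite{ss}. The columns are selected by the spreadness argument familiar from sunflower theory \cite{alwz}.

\begin{lemma}[Columns with common parity checks]\label{lem:X}
For every integer $j\ge1$ there are an integer $N\ge2s$ with $N=O(s^6j)$, a matrix $X\in\{0,1\}^{N\times\lceil e^j\rceil}$, a matrix $H$ with $N$ columns, and a graph on $\{1,\dots,N\}$ with $O(s^{18}j)$ edges, such that:
\begin{enumerate}
\item[(a)] all columns of $X$ have the same number $w\ge4sj$ of ones, and any two share fewer than $j$ ones;
\item[(b)] all columns of $HX$ are equal, $\|H\|\le CN$, and $\|Hv\|_2\ge\|v\|_2$ for every $2s^2j$-sparse $v$;
\item[(c)] every vertex set becomes connected or empty after the removal of at most $3j$ of its vertices.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:alg2}.\end{proof}

Take $B$ from Lemma~\ref{lem:exp} with $q=\max(q_0,\lceil e^{\sqrt E}\rceil)$. Apply Lemma~\ref{lem:X} with $j=\lceil\log(sq)\rceil$, and keep $sq$ columns of $X$. Put $\Delta=c\eps N^{-4}e^{-j}$ for a small constant $c$. For each block $z=B_l\tilde x$, take the following measurements.

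(Coarse) Measure every $(Xz)_v$, and measure $(Xz)_v-(Xz)_{v'}$ for every edge $vv'$. Use intervals of length at most $\Delta$ that partition $[-\eps,\eps]$, and two unbounded intervals.

(Fine) Measure $\sum_iz_i$ and the $2s$ entries of $WXz$, using intervals of length at most $\Delta$ over their whole range. The matrix $W$ comes from Lemma~\ref{lem:W} and is specified in Appendix~\ref{app:alg2}.

\begin{algorithm}[h]
\textbf{Input:} the coarse and fine measurements\\
Find an admissible pair $(x',u')$ such that $x'+u'$ has these measurements\\
\textbf{Return:} $\hat x=x'$
\caption{Consistent Decoding with Two Depths}
\end{algorithm}

\begin{theorem}[Stable recovery with Algorithm 2]\label{thm:alg2}
Let $\eps\le1/n$. The scheme above is stable. Its two depths are $O(\sqrt E+\log s)$ and $O(E)$, and its bit budget is $O\bigl(s^{19}(E+L\sqrt E)\bigr)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg2}.\end{proof}

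We make no claim about the running time of Algorithm 2.

\section{Optimal Split of the Bit Budget}\label{sec:opt}
\subsection{Linear versus Binary Measurements}
Let $m_r^\star(m_o)$ be the least number of exact linear measurements in a stable scheme \eqref{eq:model} with at most $m_o$ binary measurements.

\begin{theorem}[Optimal trade-off]\label{thm:trade}
There are constants $c,C$ such that the following holds. Suppose that $\eps\le c/(n+m_o)$, and that either $m_o\ge sL^{3/2}$ or $\eps\le\exp(-C\log^2n)$. Then
\[
m_r^\star(m_o)\asymp s+\frac{sL}{\log\bigl(2+m_o/(sL)\bigr)}.
\]
The same holds if the binary measurements may be arbitrary comparators.
\end{theorem}
\begin{proof}See Appendix~\ref{app:trade}.\end{proof}

Thus, for small $\eps$, taking $O(sL)$ signs saves only a constant factor, and taking $sL^2$ signs saves a factor of order $\log L$. To reach $O(s)$ linear measurements, $m_o/s$ must be at least a fixed power of $n/s$, and this is enough.

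\subsection{Comparison of Bit Budgets}
Let $R_{\rm common}$ be the least budget of a stable scheme whose measurements all have the same depth. Let $R_{\rm hybrid}$ be the least budget using depth $1$ and one other depth. Let $R_{\rm any}$ be the least budget with unrestricted depths.

\begin{theorem}[Optimal bit budgets]\label{thm:bits}
There is a constant $C$ such that, for $\eps\le n^{-C}$,
\begin{gather}
R_{\rm common}\asymp sLE,\label{eq:common}\\
R_{\rm hybrid}\asymp sE+\frac{sLE}{\log E},\label{eq:hybrid}\\
cs\bigl(E+L\sqrt E\bigr)\le R_{\rm any}\le Cs^{19}\bigl(E+L\sqrt E\bigr).\label{eq:any}
\end{gather}
Algorithm 1 attains \eqref{eq:hybrid} with $m_r\asymp s+sL/\log E$ and $m_o=O(sLE^{9/10})$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bits}.\end{proof}

For fixed $s\ge3$ and $\eps=n^{-C}$, the four natural classes of encoders have four different optimal orders.
\begin{center}
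\begin{tabular}{ll}
\hline
Encoder & Optimal budget\\
\hline
One common depth & $\Theta(\log^2n)$\\
Linear and binary measurements & $\Theta(\log^2n/\log\log n)$\\
Arbitrary depths (two suffice) & $\Theta(\log^{3/2}n)$\\
Unrestricted (metric entropy) & $\Theta(\log n)$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:con}
At small noise levels, we have determined how many linear measurements a given number of signs can replace, and hence the optimal split of the hybrid bit budget. For fixed sparsity, we have also determined the optimal budget over all allocations of depths.

The schemes use designed matrices and a known bound on the noise, and their constants are large. They are not meant to predict the Gaussian experiments of \cite{thl} at moderate noise. The dependence of $R_{\rm any}$ on a growing $s$ remains open between the bounds \eqref{eq:hybrid} and \eqref{eq:any}.

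\appendices
\section{Proofs of Lemmas \ref{lem:exp}--\ref{lem:G}}\label{app:lem}
\emph{Lemma~\ref{lem:exp}.} In each block and column, place the $1$ uniformly and independently. Reveal the $id$ ones of a set of $i\le2s$ columns in turn. Each falls in an already used row with conditional probability at most $i/(sq)$. Hence some set of $i$ columns has at least $id/12$ repeats with probability at most
\[
\Bigl[\frac{en}i\Bigl(\frac{12ei}{sq}\Bigr)^{d/12}\Bigr]^i\le\Bigl(\frac{12e^2}q\Bigr)^i.
\]
Here we used $12ei/(sq)\le q^{-1/2}$ and $d/12\ge1+2L/\log q$. The sum over $i$ is less than $1$. So there is a $B$ in which any $i\le2s$ columns meet at least $(1-\theta)di$ rows, with $\theta=1/12$.

By \cite{bgiks} and \cite[Ch.~13]{fr}, this expansion gives $\|Bv\|_1\ge(1-2\theta)d\|v\|_1$ for $2s$-sparse $v$, which is (a). It also gives
\[
(1-4\theta)\|h_S\|_1\le2\theta\|h_{S^c}\|_1+\|Bh\|_1/d
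\]
for all $h$ and $|S|\le s$. In (b), let $S$ be the support of $x$. The hypothesis implies $\|h_{S^c}\|_1\le\|h_S\|_1+2\|u\|_1$. Therefore $\|h_S\|_1\le\frac23\|u\|_1+\frac2d\|Bh\|_1$, and (b) follows.

\emph{Lemma~\ref{lem:W}.} Let $W_0$ be a standard Gaussian $2K\times M$ matrix. Then $\|W_0\|\le3\sqrt M$ except with probability $e^{-M/2}\le1/e$. Take $1/\kappa$-nets of the unit spheres of the subspaces, with at most $P(3\kappa)^K$ points in total. Since $\mathbb P\{\chi^2_{2K}\le a\}\le(ea/2K)^K$, some net point $v$ has $\|W_0v\|_2\le6\sqrt M/\kappa$ with probability at most
\[
P\Bigl(\frac{54eM}{K\kappa}\Bigr)^K\le\frac14.
\]
Outside these events, $W=\kappa W_0/(3\sqrt M)$ has $\|W\|\le\kappa$ and $\|Wv\|_2\ge\|v\|_2$ on every subspace. Apply the latter inequality to the projection of $y$ onto $\mathcal V$.

\emph{Lemma~\ref{lem:G}.} Let $G$ be standard Gaussian. Since $M\ge48sL$, all its submatrices with $s$ columns have norm at most $3\sqrt M$, except with probability $e^{s(L+1)-M/2}<1/4$. This gives (a) and the norm bound in (b).

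On each support, take a $q^{-3}$-net of the unit sphere. There are at most $e^{sL}q^{4s}$ net points in total. For a fixed net point $x'$, the probability that at least $sd/4$ entries of $Gx'$ have magnitude at most $2q^{-2}$ is at most
\[
(4eq\cdot2q^{-2})^{sd/4}\le q^{-sd/8}\le e^{-sL}q^{-5s}.
\]
So we can choose $G$ for which this happens at no net point. If $x'$ is the net point for $x$, then $\|G(x+u-x')\|_2\le6\sqrt Mq^{-3}$. At most $36sd/q\le sd/4$ entries of this vector exceed $q^{-2}$ in magnitude, which proves (b).

\section{Proof of Theorem \ref{thm:plank}}\label{app:plank}
Shrinking the kernel if necessary, assume that $A$ has $r$ linearly independent rows. Put $p=2r$. Condition \eqref{eq:plank} implies $p<n$.

\emph{Step 1: a common support for the noise.} We use maximal-volume column selection (see \cite{mo}). Choose $T$ with $|T|=p$ to maximize $\det(A_TA_T^*)$, and define $\Pi=A_T^\dagger A:\R^n\to\R^T$. Then $A(h-\Pi h)=0$ for all $h$.

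Every column of $\Pi$ has Euclidean norm at most $1$. For an index in $T$, this holds because $A_T^\dagger A_T$ is an orthogonal projection. For $j\notin T$, let $T'=T\cup\{j\}$ and $\ell_i=\alpha_i^*(A_{T'}A_{T'}^*)^{-1}\alpha_i$, where $\alpha_i$ is column $i$ of $A$. The numbers $\ell_i$, $i\in T'$, sum to $r$. Deleting column $i$ multiplies the determinant by $1-\ell_i$, so $\ell_j$ is the smallest of them and $\ell_j<1/2$. By the Sherman--Morrison formula, $\|A_T^\dagger\alpha_j\|_2^2=\ell_j/(1-\ell_j)\le1$.

Put random signs on each set from Lemma~\ref{lem:pack}. The resulting vector $f$ has $\mathbb E\|\Pi f\|_2^2\le k$. We thus obtain a family $\mathcal F$ of at least $(n/4k)^{k/2}$ vectors in $\{0,\pm1\}^n$. They are $k$-sparse, have pairwise $\ell_1$ distances at least $k$, and satisfy $\|\Pi f\|_2\le\sqrt k$.

\emph{Step 2: choosing the direction.} Write the comparators as $\sign(\ip{a_i,z}-\tau_i)$, and let $F$ have as rows the restrictions of the $a_i$ to $T$. Multiplying $(a_i,\tau_i)$ by a positive number does not change a comparator. By Lemma~\ref{lem:ball}, we may therefore assume that $H=(FF^*)^{1/2}$ has $H_{ii}=1$ on the nonzero rows of $F$ and $H_{ii}=0$ on the others. The singular values $\sigma_1,\dots,\sigma_p$ of $F$ then sum to at most $m$. Let
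\[
K=\{t\in\R^T:\|t\|_\infty\le1,\ \|Ft\|_\infty\le1\}.
\]
The map $t\mapsto(t,Ft)$ sends $K$ onto a central section of a cube. It multiplies volume by $\prod_j(1+\sigma_j^2)^{1/2}\le(1+m/p)^p\le(2m/p)^p$. Lemma~\ref{lem:vaaler} gives $\vol(K)\ge(p/m)^p$.

Put $\delta=\gamma k/(3\sqrt{pm})$. The sets $\Pi f+\frac\delta2K$, $f\in\mathcal F$, lie in the ball of radius $2\sqrt k$, whose volume is at most $(9\sqrt{k/p})^p$. If they were disjoint, then $p\ge2k$ would give
\[
|\mathcal F|\le\Bigl(\frac{18m\sqrt{k/p}}{\delta p}\Bigr)^p
=\Bigl(\frac{54m}{\gamma p}\sqrt{\frac mk}\Bigr)^p
\le\Bigl(\frac{9m}{\gamma k}\Bigr)^{3r},
\]
contrary to \eqref{eq:plank}. So the difference $h$ of two distinct members of $\mathcal F$ has $t:=\Pi h\in\delta K$. It satisfies $\|h\|_1\ge k$, $\|h\|_\infty\le2$, and $A(h-t)=0$.

\emph{Step 3: choosing the cell.} Let $g_i=\ip{a_i,h}/\delta$ and $Z=H+gg^*$. Take $\xi$ from Lemma~\ref{lem:bang} with $\mu=\tau/\delta$, and put
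\[
\lambda=\ip{g,\xi},\qquad u=\delta F^*H^\dagger\xi\in\R^T.
\]
Then $Fu=\delta H\xi$, so $\ip{a_i,\lambda h+u}=\delta(Z\xi)_i$. Consequently,
\[
|\ip{a_i,\lambda h+u}-\tau_i|\ge2\delta\sqrt{Z_{ii}},\qquad
|\ip{a_i,h-t}|\le\delta(|g_i|+H_{ii})\le\sqrt2\,\delta\sqrt{Z_{ii}}.
\]
Every comparator thus has the same output at $\lambda h+u$ and at $(\lambda+1)h+(u-t)$. This includes the case $Z_{ii}=0$, where its two inputs are equal.

Since $|g_i\xi_i|\le2$, we have $|\lambda|\le2m$. Next, $\|u\|_2/\delta$ is the norm of the projection of $\xi$ onto the range of $H$. That range is supported on the indexes with $H_{ii}=1$, where $|\xi_i|\le2$. Hence
\[
\|u\|_1\le2\delta\sqrt{pm}=\tfrac23\gamma k,\qquad\|t\|_1\le\delta p\le\tfrac13\gamma k.
\]
The vectors $x=\lambda h$, $x'=(\lambda+1)h$, $u$, and $u'=u-t$ form a collision of height $2(2m+1)\le6m$.

\section{Proof of Theorem \ref{thm:scale}}\label{app:scale}
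Discard constant comparators and normalize the others so that $\|a_i\|_\infty=1$. Put $P=48(m+1)n/\gamma$ and $\eta=\gamma/(3N^2)$. We start with the indicator vectors of the sets from Lemma~\ref{lem:pack} and pass to smaller families.

\emph{Step 1: a scale with few comparators.} For each $h$ in the family, the sets
\[
I_l(h)=\{i:P^{-2l-1}<|\ip{a_i,h}|\le P^{-2l+1}\},\qquad1\le l\le N,
\]
are disjoint, so one of them has at most $m/N$ elements. Losing a factor of at most $N(eN)^{m/N}$ in the size of the family, we may assume that the index $l$ and this set $I=I_l(h)$ are the same for all $h$.

\emph{Step 2: equal linear measurements.} Append the rows $a_i$, $i\in I$, to $A$, and call the result $A'$. The image under $A'$ of the $\ell_1$ ball of radius $k$ is a symmetric convex body of dimension at most $r+m/N$. It is covered by at most $(3/\eta)^{r+m/N}$ translates of $\eta$ times itself. Losing this factor, we may assume that there are vectors $t_h$ with $\|t_h\|_1\le\eta k$ for which $A'(h+t_h)$ does not depend on $h$.

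\emph{Step 3: equal outputs on the noise.} Draw $h,f_1,\dots,f_N$ uniformly from the current family, $\theta_1,\dots,\theta_N$ uniformly from $[0,N]$, and $u_0$ uniformly from $[-\gamma/(3n),\gamma/(3n)]^n$, all independently. Put
\[
u=u_0+\sum_{j=1}^N\theta_jt_{f_j}.
\]
Then $\|u+t_h\|_1\le\gamma k$.

Fix a comparator $i$. By symmetry, $|\ip{a_i,t_h}|>\max_j|\ip{a_i,t_{f_j}}|$ has probability at most $1/(N+1)$. Outside this event, the randomness of the $\theta_j$ for a maximizing $j$ shows that the outputs at $u$ and $u+t_h$ differ with probability at most $1/N$. By Markov's inequality, with probability at least $3/4$, at most $8m/N$ outputs differ.

The density of $\ip{a_i,u_0}$ is at most $3n/(2\gamma)$. So, also with probability at least $3/4$,
\begin{equation}\label{eq:margin}
|\ip{a_i,u+t_h}-\tau_i|>4/P\quad\text{for all }i.
\end{equation}
Fix $u$ so that both properties hold for at least half of the family. For these $h$, the points $u+t_h$ have at most $(eN/8)^{8m/N}$ different output vectors.

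The logarithm of the product of this number and all previous losses is $O((1+r+m/N)\log(N/\gamma))$. If $C_0$ is large, \eqref{eq:scale} therefore leaves two distinct vectors $h,h'$ that satisfy \eqref{eq:margin} and for which $u+t_h$ and $u+t_{h'}$ have the same outputs.

\emph{Step 4: adding the signals.} Draw $\lambda,\lambda'$ independently and uniformly from $[0,P^{2l}]$. Put
\[
x=(\lambda+1)h+\lambda'h',\qquad x'=\lambda h+(\lambda'+1)h',
\]
and compare $z=x+u+t_h$ with $z'=x'+u+t_{h'}$. The difference $z-z'$ is a fixed vector in $\ker A'$, of $\ell_1$ norm at most $4k$. So $A$ and the comparators in $I$ agree at $z$ and $z'$. For $i\notin I$ there are two cases.

If $|\ip{a_i,h}|$ and $|\ip{a_i,h'}|$ are both at most $P^{-2l-1}$, then $|\ip{a_i,x}|$ and $|\ip{a_i,x'}|$ are at most $3/P$. The outputs agree by \eqref{eq:margin}.

Otherwise one of them exceeds $P^{-2l+1}$. Then $\ip{a_i,z}$ has density at most $1/P$, and the outputs differ with probability at most $4k/P$.

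Since $4km/P<1$, some choice of $\lambda,\lambda'$ gives a collision. Its height is at most $3P^{2N}$.

\section{Proof of Theorem \ref{thm:alg1}}\label{app:alg1}
We have $m_r=6sd$. Also $m_o=M(2q^7+1)\le sLq^9$, since $d\le96L$. The entries of $A_r\tilde x$ are at most $3q^3d\sqrt s$ in magnitude and $q\le1/\eps$, which gives the claim on the depth.

Divide $x$, $u$, $y_r$, $\hat x$, and the tolerance of the linear program by $\|x\|_2\in[1,2]$. The signs do not change. It then suffices to prove $\|\hat x-x\|_1\le5\eps$ when $\|x\|_2=1$ and the tolerance is at most $\eps/(sq)$. The vector $\tilde x$ is feasible. Put $h=\hat x-\tilde x$.

Let $T$ consist of the rows $v$ of $B$ that meet the support of $x$, or have $|(Bu)_v|>\eps/s$, or have $|(G\tilde x)_v|\le q^{-2}$. Each condition holds for at most $sd$ rows, so $|T|\le3sd$. For $v\notin T$,
\[
|(B\tilde x)_v|\le\eps/s<q^7\Delta|(G\tilde x)_v|.
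\]
Hence the signs \eqref{eq:signs} differ for two consecutive integers $j,j+1$. Both $\tilde x$ and $\hat x$ satisfy the corresponding inequalities. By the intermediate value theorem, there are $\theta,\hat\theta\in[j,j+1]$ with
\[
(B\tilde x)_v=\theta\Delta(G\tilde x)_v,\qquad(B\hat x)_v=\hat\theta\Delta(G\hat x)_v.
\]
Subtracting gives $|(Bh)_v|\le\Delta|(G\tilde x)_v|+q^7\Delta|(Gh)_v|$. By Lemma~\ref{lem:G},
\[
\|(Bh)_{T^c}\|_2\le3\sqrt M\Delta\,(2+q^7\|h\|_1).
\]
Moreover, $\|WBh\|_2\le2\sqrt{6sd}\,\eps/(sq)$. Lemma~\ref{lem:W} now gives
\[
\frac{\|Bh\|_1}d\le\frac{\sqrt M}d\bigl(\|WBh\|_2+2q^3\|(Bh)_{T^c}\|_2\bigr)
\le\frac{5\eps}{\sqrt q}+\frac{6\eps}q(2+q^7\|h\|_1).
\]
By Lemma~\ref{lem:exp}(b) and $\eps q^7\le1$,
\[
\|h\|_1\le\Bigl(\frac{10}3+\frac{20}{\sqrt q}+\frac{48}q\Bigr)\eps+\frac{24}q\|h\|_1.
\]
Since $q\ge10^4$, we obtain $\|h\|_1\le4\eps$, and so $\|\hat x-x\|_1\le5\eps$.

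\section{Proofs of Lemma \ref{lem:X} and Theorem \ref{thm:alg2}}\label{app:alg2}
\subsection{Proof of Lemma \ref{lem:X}}
Let $C_1\ge2$ be a large absolute integer, and put
\[
k=2s^2j,\qquad D=C_1k,\qquad Q=\lceil(2e^2C_1s^2)^2\rceil,\qquad N=QD.
\]
Represent a word in $\{1,\dots,Q\}^D$ by the indicator vector in $\{0,1\}^N$ of its $D$ pairs (position, symbol).

Apply Lemma~\ref{lem:exp} with $(N,k,q_0)$ in place of $(n,s,q)$. This gives a matrix $H_0$ with $d_0\le C\log Q$ ones per column and $M_0=kd_0q_0$ rows. Here $C$ does not depend on $C_1$, because $Q\ge C_1$. Let $H=\frac65\sqrt{M_0}\,H_0/d_0$. Lemma~\ref{lem:exp}(a) and $\|H_0\|\le d_0\sqrt N$ give the two inequalities in (b).

The image of a word under $H_0$ is a nonnegative integer vector with sum $d_0D\le C_1M_0$. The number of such vectors is at most
\[
\binom{(C_1+1)M_0}{M_0}\le\bigl(e(C_1+1)\bigr)^{M_0}\le Q^{D/4},
\]
provided that $C_1$ is large. So a set $\mathcal X$ of at least $Q^{3D/4}$ words has a common image.

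Choose an assignment of symbols to $a$ positions, with $a\ge0$ as large as possible, such that a fraction at least $Q^{-a/2}$ of $\mathcal X$ agrees with it. Let $\mathcal X'$ be the set of these words, and call the other positions free. From $Q^{D-a}\ge|\mathcal X'|\ge Q^{3D/4-a/2}$, we get $a\le D/2$.

By maximality, any assignment to $j$ free positions agrees with a fraction at most $Q^{-j/2}$ of $\mathcal X'$. The fraction of $\mathcal X'$ that agrees with a given word in at least $j$ free positions is therefore at most
\[
\binom DjQ^{-j/2}\le\Bigl(\frac{2eC_1s^2}{\sqrt Q}\Bigr)^j\le e^{-j}.
\]
Greedy selection gives $\lceil e^j\rceil$ words of $\mathcal X'$, any two of which agree in fewer than $j$ free positions. Replace their ones in the $a$ fixed positions by zeros, and use the resulting vectors as the columns of $X$. This subtracts the same vector from each word, so (b) holds. Property (a) holds with $w=D-a\ge4sj$.

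For the graph, draw $\lceil2N^3/j^2\rceil$ independent uniform pairs of vertices. Two given disjoint sets of size at least $j$ are joined by no edge with probability at most $e^{-2N}$. There are at most $3^N$ such pairs of sets, so some graph joins all of them.

Now let $V$ be a set of more than $3j$ vertices. If all components of $V$ had fewer than $j$ vertices, some union of them would have size in $[j,2j)$. It would have no edge to the rest of $V$, a contradiction. So some component has at least $j$ vertices, and then fewer than $j$ vertices of $V$ lie outside it. This proves (c).

\subsection{Proof of Theorem \ref{thm:alg2}}
\emph{Choice of $W$.} Fix a set $S$ of $s$ columns of $X$. Let $V_0$ be the set of rows that vanish on $S$. For $i\in S$, consider the rows whose only $1$ on $S$ is in column $i$. Remove at most $3j$ of them to obtain a connected or empty set $V_i$. The set $T$ of rows outside $V_0$ and all $V_i$ has
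\[
|T|\le\binom s2j+3sj\le2s^2j.
\]
Thus $H_T$ is injective and $\|H_T^\dagger\|\le1$. Define
\[
\mathcal V_S=\bigl\{f-H_T^\dagger Hf:\ f\in\operatorname{span}(\mathbf 1_{V_i}:i\in S)\bigr\}\subset\R^N.
\]
There are at most $(sq)^s\le e^{js}$ such subspaces, each of dimension at most $s$. Let $W$ be given by Lemma~\ref{lem:W} for them. It has $2s$ rows and $\kappa\le CNe^j$.

\emph{One block.} Let $(x,u)$ and $(x',u')$ be admissible pairs with the same measurements. Fix $l$, and put
\[
z=B_l(x+u),\qquad z'=B_l(x'+u'),\qquad y=X(z-z').
\]
The vector $B_lx$ is $s$-sparse and $\|B_lu\|_1\le\eps$. Let $S$ contain the support of $B_lx$.

For $v\in V_0$ we have $|(Xz)_v|\le\eps$, so the coarse measurements give $|y_v|\le\Delta$. For an edge $vv'$ inside $V_i$, the signal cancels and $|(Xz)_v-(Xz)_{v'}|\le\eps$, so $|y_v-y_{v'}|\le\Delta$. By connectedness,
\[
y=f+y_T+\zeta,\qquad f\in\operatorname{span}(\mathbf 1_{V_i}:i\in S),\quad\|\zeta\|_\infty\le N\Delta.
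\]
The columns of $HX$ are equal and $|\sum_i(z_i-z'_i)|\le\Delta$. Hence $\|Hy\|_2\le CN^{3/2}\Delta$. Since $y_T=H_T^\dagger(Hy-Hf-H\zeta)$, we obtain
\[
\dist(y,\mathcal V_S)\le\|\zeta+H_T^\dagger(Hy-H\zeta)\|_2\le CN^{5/2}\Delta.
\]
The fine measurements give $\|Wy\|_2\le\sqrt{2s}\,\Delta$. By Lemma~\ref{lem:W} and the choice of $\Delta$,
\[
\|y\|_1\le\sqrt N\|y\|_2\le CN^4e^j\Delta\le\eps.
\]

By Lemma~\ref{lem:X}(a), among any $2s$ columns of $X$, each has at least $w/2$ ones that it shares with no other. Therefore
\[
\frac w2\|B_l(x-x')\|_1\le\|XB_l(x-x')\|_1\le\eps+2w\eps,
\]
and $\|B_l(x-x')\|_1\le5\eps$.

\emph{All blocks.} Summing over $l$ and using Lemma~\ref{lem:exp}(a) gives $\|x-x'\|_1\le6\eps$. So the scheme is stable.

Finally, $\log s\le j=O(\sqrt E+\log s)$ and $\log N=O(j)$. Each block has $O(s^{18}j)$ coarse measurements of depth $O(j)$. It has $2s+1$ fine measurements, whose inputs are bounded by $3\kappa N\sqrt s$, so their depth is $O(E+j)=O(E)$. One block thus costs $O(s^{19}E)$ bits, and there are $d=O(1+L/\sqrt E)$ blocks.

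\section{Proof of Theorem \ref{thm:trade}}\label{app:trade}
\emph{Upper bound.} Let $q=\lfloor(m_o/(sL))^{1/9}\rfloor$. If $q\ge q_0$, then $\eps\le1/m_o\le q^{-7}$, and Theorem~\ref{thm:alg1} gives the bound. Otherwise the claimed bound is of order $sL$. In that case take $A_r=B$ from Lemma~\ref{lem:exp} with parameter $q_0$, and decode by $\ell_1$ minimization.

\emph{Lower bound.} Consider a stable scheme with $m_r$ exact linear measurements and at most $m_o$ comparators. We first show that
\begin{equation}\label{eq:dim}
m_r\ge s-1\quad\text{whenever}\quad2\Gamma\eps(m_o+1)<1.
\end{equation}
If $m_r\le s-2$, the kernel contains an $(s-1)$-sparse $h$ with $\|h\|_1=1$. Let $e_1$ be the first coordinate vector. The signals $\frac32e_1+\lambda h$, $|\lambda|\le1/2$, are admissible with zero noise. All measurements are constant on some open interval of $\lambda$ of length at least $1/(m_o+1)$. This contradicts stability and proves \eqref{eq:dim}.

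Next put $k=\lfloor s/3\rfloor\ge s/5$ and $\gamma=1/(3\Gamma)$. Then $k\log(n/4k)\ge sL/10$. Substitute
\[
\tilde x=\tfrac32e_1+\sigma z,\qquad\sigma=\eps/(\gamma k).
\]
The comparators become comparators in $z$. They admit no $(k,\gamma)$-collision of height $\gamma/(4\eps)$. Indeed, such a collision would give two $(2k+1)$-sparse signals with Euclidean norms in $[1,2]$, noise at most $\eps$, equal measurements, and $\ell_1$ distance at least $3\Gamma\eps$.

Write $Q=2+m_o/(sL)$. We may assume that $m_r\le sL$.

Suppose that $m_o\ge sL^{3/2}$. Apply Theorem~\ref{thm:plank} with $r=m_r\ge k$ and $m=m_o+2m_r\le3m_o$. The height $6m$ is at most $\gamma/(4\eps)$ if $c$ is small. So \eqref{eq:plank} fails, that is,
\[
6m_r\log\frac{9m}{\gamma k}\ge\frac{sL}{10}.
\]
Since $L\le Q^2$, we have $m_o/s\le Q^3$. Hence $m_r\ge csL/\log Q$.

Suppose instead that $m_o<sL^{3/2}$, so that $m_o\le n$ and $\eps\le\exp(-C\log^2n)$. Apply Theorem~\ref{thm:scale} with $N=\lceil C_2Q^2\rceil$, where the constant $C_2\ge4$ is so large that $C_0(m_o/N)\log(N/\gamma)\le sL/20$. Then $N=O(\log n)$. The height is $\exp(O(\log^2n))$, which is at most $\gamma/(4\eps)$ if $C$ is large. So \eqref{eq:scale} fails, and
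\[
C_0(1+m_r)\log(N/\gamma)\ge sL/20.
\]
Again $m_r\ge csL/\log Q$. Together with \eqref{eq:dim}, this proves the theorem.

\section{Proof of Theorem \ref{thm:bits}}\label{app:bits}
\emph{Upper bounds.} For \eqref{eq:common}, take $B$ from Lemma~\ref{lem:exp} with parameter $q_0$. Round $B\tilde x$ to accuracy $\eps/(10sq_0)$ and minimize the $\ell_1$ norm within this tolerance. Lemma~\ref{lem:exp}(b) shows stability. For \eqref{eq:hybrid}, use Theorem~\ref{thm:alg1} with $q=\max(q_0,\lceil E^{1/10}\rceil)$. For \eqref{eq:any}, use Theorem~\ref{thm:alg2}.

\emph{Fine measurements.} Consider a stable scheme with budget $R$. All three lower bounds are $O(sLE)$, so we may assume that $R\le sLE$. We repeatedly use $\eps\le n^{-C}$ with $C$ large. In particular, $3R\eps^{-1/10}\le\eps^{-1/8}$.

Call a measurement of depth $b_i$ \emph{fine} if $2^{b_i}>\eps^{-1/10}$, and let $r$ be the number of fine measurements. Replace them by exact linear measurements, which preserves stability. The others are determined by at most $\eps^{-1/8}$ comparators. By \eqref{eq:dim},
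\begin{equation}\label{eq:fine}
s-1\le r\le10R/E.
\end{equation}
Let $k=\lfloor s/3\rfloor$.

\emph{Lower bound in \eqref{eq:common}.} By \eqref{eq:fine}, all measurements are fine. Apply Theorem~\ref{thm:scale} with $m=0$ and $N=16$ after the substitution in Appendix~\ref{app:trade}. The height is $n^{O(1)}\le\gamma/(4\eps)$, so \eqref{eq:scale} fails. Thus $r\ge csL$, and $R\ge csLE$.

\emph{Lower bound in \eqref{eq:hybrid}.} By \eqref{eq:fine}, the measurements that are not fine have depth $1$. Theorem~\ref{thm:trade} with $m_o=\lceil sLE\rceil\ge sL^{3/2}$ gives $r\ge c(s+sL/\log E)$. Now use $R\ge rE/10$.

\emph{Lower bound in \eqref{eq:any}.} By \eqref{eq:fine}, $R\ge csE$. This suffices if $L<10$, so assume that $L\ge10$. Normalize all nonzero measurement vectors to $\|a_i\|_\infty=1$ and discard the others. Put
\[
\ell=\tfrac k2\log_2(n/k),\qquad b=R/\ell\le10R/(sL).
\]
Call a measurement that is not fine \emph{medium} if its depth exceeds $b$, and \emph{coarse} otherwise. There are at most $\ell$ medium measurements. We will make all of them uninformative at once, using a counting argument of the kind used in group testing.

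For each $k$-set $S$, record which medium measurements have an entry of magnitude at least $\sqrt\eps$ on $S$. At least $\binom nk2^{-\ell}\ge(n/k)^{k/2}$ sets have the same record. Let $S_0$ be one of them, and let $U$ be their union. From $\binom{|U|}k\le(e|U|/k)^k$ we get $|U|\ge\sqrt{nk}/e$. Each medium vector is of one of two types:
\begin{enumerate}
\item[(i)] it has an entry of magnitude at least $\sqrt\eps$ on $S_0$;
\item[(ii)] all its entries on $U$ have magnitude less than $\sqrt\eps$.
\end{enumerate}

Draw $x_0$ uniformly from $k^{-1/2}[5/4,7/4]^{S_0}$ and, independently, $u_0$ uniformly from $[0,\eps/(2n)]^n$. The density of $\ip{a_i,x_0+u_0}$ is at most $2n/\sqrt\eps$ for type (i), and at most $2n/\eps$ for type (ii). Call an endpoint of a quantizer interval \emph{close} if its distance from $\ip{a_i,x_0+u_0}$ is at most $\eps^{3/4}$ for type (i), or at most $\eps^{5/4}$ for type (ii). Each endpoint is close with probability at most $4n\eps^{1/4}$. There are at most $\eps^{-1/8}$ endpoints, so we can fix $x_0,u_0$ with no close endpoint. All medium measurements are then constant on
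\begin{equation}\label{eq:ball}
x_0+u_0+\{v\in\R^U:\|v\|_1\le\eps^{3/4}\}.
\end{equation}

Put $\gamma=1/(6\Gamma)$ and $\sigma=\eps/(2\gamma k)$, and substitute $\tilde x=x_0+u_0+\sigma z$ with $z\in\R^U$. Let $m$ be $2r$ plus the number of comparators of the coarse measurements. Then $m\le3R2^b$ and $m\le\eps^{-1/8}$.

Suppose that the $r$ linear measurements and the coarse comparators had a $(k,\gamma)$-collision of height $6m$ in $\R^U$. Both of its points would satisfy
\[
\|\sigma z\|_1\le13\sigma km=39\Gamma m\eps\le\eps^{3/4},
\]
so they would lie in \eqref{eq:ball} after the substitution. We would obtain two $3k$-sparse signals with Euclidean norms in $[1,2]$, noise at most $\eps/2+\eps/2$, equal measurements, and $\ell_1$ distance at least $3\Gamma\eps$. This contradicts stability.

So condition \eqref{eq:plank} of Theorem~\ref{thm:plank} fails in dimension $|U|$:
\[
6r\log\frac{9m}{\gamma k}\ge k\log\frac{|U|}{4k}\ge k\Bigl(\frac L2-\log(4e)\Bigr)\ge\frac{sL}{20}.
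\]
Write $\beta=R/(sL)$. By \eqref{eq:fine}, $r\le10\beta sL/E$. Since $R/k\le5LE\le5E^2$, we also have $\log(9m/(\gamma k))\le10\beta+C\log E$. Therefore
\[
\beta(\beta+\log E)\ge cE.
\]
As $\log E\le\sqrt E$, this forces $\beta\ge c\sqrt E$, that is, $R\ge csL\sqrt E$.

\end{document}
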